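# Classifying Two Gaussians under Sparse Attacks: A Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of two known Gaussians with a common covariance when an adversary may overwrite $k$ of the $d$ input coordinates. Efficient, near-optimal classifiers are known for diagonal covariances. We show that none exist for general covariances if one-way functions exist. In our instances an unbounded classifier keeps the attack-free Bayes error against $\Lambda k$ corruptions, while a polynomial-time attack on $k$ coordinates reduces every efficient classifier to guessing. Here $\Lambda$ is any constant, or $d^{\Omega(1/\log\log d)}$ under subexponential security. We also locate the onset of hardness in terms of the largest leverage score $\ell$ of the factor loadings. If $k\to\infty$ and $k\ell=o(1/\log^2d)$, a fast thresholding algorithm attains the optimal robust error up to $o(1)$, with no loss in budget. Under subexponential security, hard instances already occur when $k\ell$ is polylogarithmic.

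## 1 Introduction

Classifiers often have to act on inputs in which a few coordinates have been replaced by arbitrary values. The $\ell_0$ threat model describes this situation. It arises in settings such as the following:

- Image recognition: changing a few pixels can change a prediction (Papernot et al., 2016).
- Malware detection: a program can evade a detector by adding a few features (Grosse et al., 2016).

The basic test case for a theory of robustness is a pair of Gaussians $N(\pm\mu,\Sigma)$. For norm-bounded attacks, a linear classifier is optimal for every $\Sigma$ (Bhagoji et al., 2019). For sparse attacks, Delgosha et al. (2022) asked for the optimal classifier and gave an efficient, asymptotically optimal one when $\Sigma$ is diagonal. Their work leaves open whether this is possible with correlated coordinates.

A separate line of work attributes adversarial examples to computational limits (Bubeck et al., 2019; Degwekar et al., 2019). Its examples use class distributions that hide a subspace or encode a hard function. To our knowledge, it was not known whether the phenomenon occurs for two Gaussians with public parameters.

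This work answers both questions. Our contributions are the following:

- We prove that robust classification of two known Gaussians can be statistically free and computationally impossible. Neither preprocessing nor training data helps, and the attack does not even read the input.
- For factor models with incoherent loadings, we determine the limiting optimal error and attain it efficiently. The factors may be arbitrarily strong.
- We show that the incoherence condition is sharp up to polylogarithmic factors.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|e\|_0$ for the number of non-zero entries of $e$, and $\|a\|_\Theta^2=a^T\Theta a$. The letter $g$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The map $\mathrm{clip}_\beta$ projects onto $[-\beta,\beta]$, and $\mathrm{hub}_\beta(s)=\int_0^s\mathrm{clip}_\beta$ is Huber's loss. Constants in $O_B(\cdot)$ depend only on $B$.

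## 3 Related Work

FilTrun (Delgosha et al., 2022) selects a set $S$ of coordinates and returns
$$\operatorname{sgn}\langle\Sigma_{SS}^{-1}\mu_S,\tilde x_S\rangle_k,$$
where the inner product omits its $k$ largest and $k$ smallest terms. Its optimality is established for diagonal $\Sigma$ and allows a growing slack in the budget. Beliaev et al. (2022) optimize the weights, again for diagonal $\Sigma$.

Clipped likelihood ratios and least favourable pairs are due to Huber (1965). Rieder (1978) developed their asymptotics for independent observations. We use these ideas in the presence of latent factors.

Our cleaning step is iterative hard thresholding (Blumensath and Davies, 2009), alternated with regression as in Bhatia et al. (2015). As in the robust PCA analysis of Xue et al. (2017), incoherence of known features controls every iterate, so no projection is needed.

Bubeck et al. (2019) give tasks whose robust classifiers are hard to learn. Degwekar et al. (2019), the closest work to our lower bound, give tasks that have robust classifiers but no efficient ones. Their inputs are encodings of hard functions. Zhang et al. (2014) and Gupte et al. (2024) prove hardness for sparse regression. Our problem additionally requires the label to be identifiable under every sparse perturbation.

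Our construction uses the commitment of Naor (1991). Turning the rank of a moment matrix into Hamming weight is an idea from hardness of approximation (Austrin and Khot, 2014; Bhattiprolu et al., 2025; see also Guruswami et al., 2026, for large rank gaps). Lemma B.7 adapts the flat extension argument of Curto and Fialkow (1996). The degree reduction used there and in Lemma B.8 follows Smolensky (1997).

## 4 Problem Setup

The label $y$ is uniform on $\{\pm1\}$, and $x\sim N(y\mu,\Sigma)$ in $\mathbb R^d$. The robust error of a measurable classifier $\mathcal C$ and the optimal robust error are
$$R_k(\mathcal C)=\Pr\big[\exists e:\ \|e\|_0\le k,\ \mathcal C(x+e)\ne y\big],\qquad R_k^*=\inf_{\mathcal C}R_k(\mathcal C).$$
With $\Theta=\Sigma^{-1}$, the attack-free Bayes error is $\Phi(-\|\mu\|_\Theta)$.

Rescaling coordinates does not change the problem, so we may write $\Sigma=I+FF^T$. The columns of $F$ are the factor loadings. Put
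$$H=I-\Theta=F(I+F^TF)^{-1}F^T,\qquad \ell=\max_iH_{ii},\qquad \chi=\max_{|S|\le2k}\|H_{SS}\|\le2k\ell.$$
The matrix $H$ is positive semidefinite and is dominated by the projector onto the column space of $F$. If that space has dimension $r$ and incoherence $\nu$, then $\ell\le\nu r/d$.

A classifier is *efficient* if it is a possibly randomized circuit of size $\mathrm{poly}(d)$ that reads $\mathrm{poly}(d)$ binary digits of each coordinate. It may depend on $(\mu,\Sigma)$ in any way.

Fix an integer $B\ge1$. A *$\Lambda$-separation* is a sequence of models and budgets $k$, with $d\to\infty$, parameters $\mu,\Sigma$ of $\mathrm{poly}(d)$ bits and $\|\mu\|_\Theta\to B$, such that:

1. $R^*_{\Lambda k}\to\Phi(-B)$.
2. There is a random $k$-sparse perturbation, samplable in polynomial time from $y$, under which every efficient classifier errs with probability at least $\frac12-d^{-\omega(1)}$.

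We use one of two assumptions on a polynomial-time map $G:\{0,1\}^n\to\{0,1\}^{3n}$.

- **(A)** Polynomial-size circuits distinguish its output from uniform only with negligible advantage. Such a $G$ exists exactly when one-way functions secure against circuits exist (Håstad et al., 1999).
- **(A+)** For some $c\in(0,1]$ and all large $n$, circuits of size $2^{n^c}$ have advantage at most $2^{-n^c}$.

## 5 Algorithm

The algorithm is calibrated once. On each input it estimates the factor component and then clips the residuals. Let $\zeta=1/k+\chi\log^2d$, and assume $\zeta<1$.

### 5.1 Calibration

For $\beta>0$, let $u$ minimize the strongly convex function
$$\tfrac12\|u\|^2+\sum_i\mathbb E\,\mathrm{hub}_\beta(a_ig),\qquad a=\mu-Fu.\tag{1}$$
At the minimizer, define $w_i=\mathbb E[g\,\mathrm{clip}_\beta(a_ig)]$ and
$$v(\beta)^2=\|u\|^2+\sum_i\mathbb E\,\mathrm{clip}_\beta(a_ig)^2,\qquad \kappa(\beta)=\tfrac12\sum_i\mathbb E(|a_ig|-\beta)_+.$$
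Put $k_-=k-k^{2/3}$. If $\kappa(\beta)=k_-$ has a solution, fix one and set $V=v(\beta)$. Otherwise set $V=0$ and use a constant classifier.

### 5.2 Hard-thresholding

Let $\mathcal T_k$ keep the $k$ entries of largest magnitude and zero the rest. Given $\tilde x=x+e$, we estimate $e$ by repeating
$$\hat e\leftarrow\mathcal T_k\big(\tilde x-H(\tilde x-\hat e)\big).\tag{2}$$

### 5.3 Clipped Score

Let $\gamma=\zeta^{1/6}$ and $\rho=\sqrt{1-\gamma^2}$. Define
$$\psi_i(s)=\mathbb E\,\mathrm{clip}_\beta\big(a_i(\rho s+\gamma g)\big)/V,\qquad\omega=\rho w/V.$$
We also draw $\eta\sim N(0,H)$ once. The adversary may know $\eta$.

> **Algorithm 1: the classifier $\mathcal C_\eta$**
>
> 1. Starting from $\hat e=0$, apply (2) $\lceil\log_2(2+\|\Theta\tilde x\|)\rceil$ times.
> 2. Set $\hat f=H(\tilde x-\hat e)-\eta$.
> 3. Return the sign of $\langle\omega,\hat f\rangle+\sum_i\psi_i(\tilde x_i-\hat f_i)$.

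## 6 Analysis

We state the guarantee for Algorithm 1 and then the limit on all efficient classifiers. The proofs are in the appendices.

### 6.1 Optimality

**Theorem 1.** *Let $\|\mu\|_\Theta\le B$, $k\le d$ and $\zeta<1$. Then*
$$\Phi(-V)-O_B(\zeta^{1/3})\ \le\ R_k^*\ \le\ \mathbb E_\eta R_k(\mathcal C_\eta)\ \le\ \Phi(-V)+O_B(\zeta^{1/3}).$$

In particular, if $k\to\infty$ and $k\ell\log^2d\to0$, the algorithm is optimal up to $o(1)$ at the same budget.

### 6.2 Complexity

If $F$ has rank $r\ge1$, each iteration takes $O(dr)$ arithmetic operations. The number of iterations is logarithmic in the magnitude of the input. Each $\psi_i$ has a closed form in $\varphi$ and $\Phi$. Our main result shows that no efficient classifier extends this guarantee to general covariances.

**Theorem 2.**

*(i) Under (A), a $\Lambda$-separation exists for every constant $\Lambda$.*

*(ii) Under (A+), a $\Lambda$-separation exists with $\Lambda=d^{\Omega(1/\log\log d)}$.*

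*(iii) Under (A+), for every constant $\Lambda$ there is a constant $C$ with the following property. For any budgets $\log^Cd\le k\le d/\log^Cd$, there is a $\Lambda$-separation with $k\ell\le\log^Cd$.*

Part (ii) excludes efficient classifiers that are optimal even up to a polylogarithmic factor in the budget. Part (iii) and Theorem 1 place the threshold at $k\ell\approx1$, up to polylogarithmic factors.

Assumption (A) is the natural one for such a result. Samplable distributions that are statistically far apart yet computationally indistinguishable exist only if pseudorandom generators do (Goldreich, 1990).

## 7 Conclusion

Under sparse attacks, computation alone can separate the Bayes error from guessing for two known Gaussians. Incoherent loadings remove this gap, and the incoherence we require is nearly the weakest possible. Two questions remain. Our hard covariances have condition number as large as $2^{\mathrm{poly}(d)}$, and we do not know whether the same gaps occur with polynomial conditioning. We also do not know whether $\Lambda$ can be a fixed power of $d$.

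## Appendix A: The Hard Code

The attack will add a sparse vector that cancels the class mean and leaves visible only a commitment to the label. This appendix builds those vectors. Its notation is shared only with Section B.2.

**Commitments.** Fix $7\le t\le n$ and a NAND circuit for $G$ with $N=\mathrm{poly}(n)$ wires and distinct output wires. Let $Z\subseteq\{0,1\}^N$ be the set of its transcripts, that is, the common zeros of the gate polynomials $z_l-1+z_iz_j$.

Fix a string $R\in\{0,1\}^{3n}$ that is not the XOR of two outputs of $G$. All but a $2^{-n}$ fraction of strings qualify. Let $c_+(z)$ be the values of the output wires, and let $c_-(z)=c_+(z)\oplus R$. Both maps are affine over $\mathbb R$, and
$$c_+(Z)\cap c_-(Z)=\emptyset.\tag{3}$$
For the transcript $z$ of a uniform seed, both $c_+(z)$ and $c_-(z)$ are pseudorandom.

**Moment matrices.** Let $\mathcal P_j$ be the real functions on $\{0,1\}^N$ of degree at most $j$. Put $M=\dim\mathcal P_{5t}$, so that $2^t\le M\le(N+1)^{5t}$. A linear functional $L$ on $\mathcal P_{5t}$ is *admissible* if $L(qp)=0$ for every gate polynomial $q$ and every $p\in\mathcal P_{5t-2}$.

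For $A\in\mathbb R^{t\times N}$, let $P_L(A)$ be the matrix with entries
$$P_L(A)_{S,p}=L\Big(p\prod_{i\in S}(Az)_i\Big),$$
where $S\subseteq[t]$ and $p$ runs over the monomials in $\mathcal P_{4t}$. Call $L$ *wide* if $P_L(A)$ has rank $2^t$ for some $A$. Let $\mathcal A$ be the list of $m=\mathrm{poly}(M)$ matrices with entries in $\{1,\dots,4t\}$ supplied by Lemma B.6.

**Coordinates.** There is one block of $2M$ coordinates for each triple $(y,A,w)$ with $y\in\{\pm1\}$, $A\in\mathcal A$ and $w\in\{0,\dots,4tN\}^t$. The total dimension $d_0$ satisfies $\max(n,2^t)\le d_0\le n^{O(t)}$.

A block encodes a functional $U_{y,A,w}$ on $\mathcal P_{5t}$ as follows. The $M$ values of the functional on monomials are the coefficients of a univariate polynomial of degree below $M$, and the block lists the values of that polynomial at $1,\dots,2M$. A non-zero functional therefore has more than $M$ non-zero coordinates.

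Let $\mathcal W\subseteq\mathbb R^{d_0}$ be the subspace of vectors whose blocks are such encodings and for which there are admissible $L_+,L_-$ satisfying, for all $y,A,S,p$,
$$L_y=\sum_wU_{y,A,w},\qquad P_{L_y}(A)_{S,p}=\sum_w\Big(\prod_{i\in S}w_i\Big)U_{y,A,w}(p).\tag{4}$$
On $\mathcal W$ define the linear maps
$$\langle h,e\rangle=L_+(1)-L_-(1),\qquad \pi(e):\ p\mapsto L_+(p\circ c_+)+L_-(p\circ c_-),$$
where $p$ ranges over multilinear polynomials of degree below $2t$ in $3n$ variables. Extend both maps to $\mathbb R^{d_0}$ by reading each $U$ from the first $M$ coordinates of its block, and each $L_y$ from the first matrix in $\mathcal A$.

Let $Q$ stack the equations defining $\mathcal W$ on top of $\pi$. Both $Q$ and $h$ are rational and can be computed in time $\mathrm{poly}(d_0)$.

**Attack vectors.** For $z\in Z$, define $e_y(z)$ by letting $U_{y,A,Az}$ be evaluation at $z$ for each $A\in\mathcal A$, with all other blocks zero. This vector lies in $\mathcal W$, with $L_y$ equal to evaluation at $z$ and $L_{-y}=0$. Putting $k_0=2Mm$, we have
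$$\|e_y(z)\|_0\le k_0,\qquad\langle h,e_y(z)\rangle=y,\qquad Qe_y(z)=\big(0,\ \text{evaluation at }c_y(z)\big).\tag{5}$$

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We may assume that $\zeta$ is below a small constant depending on $B$, since otherwise the claim is trivial. Three lemmas prepare the proof.

**Lemma B.1.** *For every $\beta>0$, we have $u=F^Tw$ and $\langle w,\mu\rangle=v^2+2\beta\kappa\le Bv$. If $\kappa(\beta)=k_-$ has no solution, then $\kappa<k_-$ everywhere and $v\to0$ as $\beta\to0$.*

*Proof.* Stationarity in (1) gives $u=F^Tw$, so $\langle w,\mu\rangle=\|u\|^2+\langle w,a\rangle$. The identity now follows from $s\,\mathrm{clip}_\beta(s)=\mathrm{clip}_\beta(s)^2+\beta(|s|-\beta)_+$. By Cauchy–Schwarz, $w^T\Sigma w=\|w\|^2+\|u\|^2\le v^2$, and hence $\langle w,\mu\rangle\le Bv$.

Strong convexity makes $\kappa$ continuous, and $2\beta\kappa\le B^2$ shows that $\kappa\to0$ as $\beta\to\infty$. So if $\kappa$ never equals $k_-$, it stays below $k_-$. Finally, $v^2/2$ is at most the minimum of (1), which is at most $\beta\|\mu\|_1$. ∎

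**Lemma B.2.** *Suppose $\chi\le1/4$, $\lambda\ge1$ and $\|\Theta x\|_\infty\le\lambda$. For every $k$-sparse $e$, the final error $\delta=e-\hat e$ is $2k$-sparse and satisfies $\|\delta\|\le7\lambda\sqrt k$.*

*Proof.* Let $\delta_j$ be the error after $j$ steps. Step (2) thresholds $e+\Theta x-H\delta_j$. Let $S$ be the union of the supports of $e$ and the new estimate. On $S$, the new estimate is at least as close to that vector as $e$ is. Therefore
$$\|\delta_{j+1}\|\le2\|(\Theta x-H\delta_j)_S\|\le2\lambda\sqrt{2k}+2\chi\|\delta_j\|.$$
Here we used $\|H_{SS'}\|\le\chi$ for $|S|,|S'|\le2k$, which holds because $H\succeq0$.

Restricting $\Theta e$ to the support of $e$ gives $\frac34\|e\|\le\|\Theta\tilde x\|+\lambda\sqrt k$. After the prescribed number of steps, $\|\delta\|\le(4\sqrt2+\frac43)\lambda\sqrt k\le 7\lambda\sqrt k$. ∎

**Lemma B.3.** *For $a\in\mathbb R$, write $\varphi(s-ya)=p(s)(1+y\tau(s))$, where $p$ is an even density and $\tau(s)=\tanh(as)$. There is an odd function $h$ with $|h|\le\beta$ and*
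$$\int h^2p\le\mathbb E\,\mathrm{clip}_\beta(ag)^2,\qquad\int|\tau-h|\,p\le\mathbb E(|ag|-\beta)_+.$$

*Proof.* We may assume $a>0$. For $c\ge0$, let $T(c)=\int(|\tau|-c)_+p$ and $\bar T(c)=\mathbb E(|ag|-c)_+$. We first show $T\le\bar T$, which is clear for $c\ge1$.

For $c<1$, let $\alpha_\pm$ be the mass of the half-line $\{\tau>c\}$ under $N(\pm a,1)$, and let $\alpha$ be their average. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is positive and concave, so $1/\mathcal I$ is convex. Jensen's inequality gives
$$2a=\int_{\alpha_-}^{\alpha_+}\frac{ds}{\mathcal I(s)}\ge\frac{\alpha_+-\alpha_-}{\mathcal I(\alpha)}.$$
Hence
$$\frac{T(c)}2=\frac{\alpha_+-\alpha_-}2-c\alpha\le a\mathcal I(\alpha)-c\alpha=\mathbb E\big[(ag-c)\mathbf 1\{g>\Phi^{-1}(1-\alpha)\}\big]\le\frac{\bar T(c)}2.$$

If $T(0)\le\bar T(\beta)$, take $h=0$. Otherwise choose $c\le\beta$ with $T(c)=\bar T(\beta)$, and take $h=\mathrm{clip}_c(\tau)$. The second bound then holds with equality, and
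$$\int h^2p=2\int_0^c\big(T(s)-T(c)\big)ds\le2\int_0^\beta\big(\bar T(s)-\bar T(\beta)\big)ds=\mathbb E\,\mathrm{clip}_\beta(ag)^2.\qquad∎$$

We use the Berry–Esseen theorem in the following form. Consider a sum of independent centred variables with total variance $\sigma^2$, each either Gaussian or bounded by $b$. Its distribution function is within $O(b/\sigma)$ of that of $N(0,\sigma^2)$.

When $V>0$, put $b=\beta/V$. Lemma B.1 gives
$$V+2bk_-\le B,\qquad b\le B/k,\qquad\beta\le B^2/k.\tag{6}$$

**Lower bound.** If $V>0$, use the calibrated $\beta$. If $V=0$, use some $\beta\le1/k$ with $v(\beta)<k^{-1/2}$. In both cases $\kappa\le k_-$.

Given $y$, write $x=Fz+s$ with independent $z\sim N(yu,I)$ and $s_i\sim N(ya_i,1)$. Apply Lemma B.3 to each $a_i$. Independently for each $i$, couple $s_i$ maximally with a variable $s_i'$ of density $p_i(1+yh_i)$. The number of changed coordinates has mean at most $\kappa\le k-k^{2/3}$ and variance at most $k$. By Chebyshev's inequality, it exceeds $k$ with probability at most $k^{-1/3}$. So $R_k^*+k^{-1/3}$ is at least the Bayes error of predicting $y$ from $(z,s')$.

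Half the log-likelihood ratio of $(z,s')$ is
$$\Xi=\langle u,z\rangle+\sum_i\operatorname{artanh}h_i(s_i').$$
Let $\sigma^2=\|u\|^2+\sum_i\int h_i^2p_i\le v^2$. Each $h_i$ is odd and bounded by $\beta$. Thus, given $y=1$, both the mean and the variance of $\Xi$ are $\sigma^2(1+O(\beta^2))$.

If $\sigma<k^{-1/2}$, the Kullback–Leibler divergence between the two classes is $O(1/k)$. Pinsker's inequality then gives Bayes error at least $\frac12-O(k^{-1/2})$. Otherwise $v=V$, and by symmetry and Berry–Esseen the Bayes error is at least
$$\Pr[\Xi<0\mid y=1]\ge\Phi(-\sigma)-O_B(k^{-1/2})\ge\Phi(-V)-O_B(k^{-1/2}).$$

**Upper bound.** The case $V=0$ is immediate, so let $V>0$. Each $\psi_i$ is odd. Gaussian integration by parts gives
$$|\psi_i|\le b,\qquad|\psi_i'|\le b/\gamma,\qquad|\psi_i''|\le b/\gamma^2,\qquad\mathbb E\psi_i'(g)=\mathbb E[g\psi_i(g)]=\omega_i.$$
Let $n_i(s)=\psi_i(s)-\omega_is$ and $\xi=\Theta(x-y\mu)+\eta$. Then $\xi\sim N(0,I)$, and
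$$x-\hat f=\xi+D,\qquad D=y\Theta\mu-H\delta.$$
Replacing $\tilde x_i$ by $x_i$ inside the $\psi_i$ changes at most $k$ terms. So the score is within $2kb$ of
$$\langle\omega,x\rangle+\sum_in_i(\xi_i+D_i).\tag{7}$$

We next remove $D$. Let $\lambda=B+2\sqrt{\log d}$ and $n'=(n_i'(\xi_i))_i$. The entries of $n'$ are independent and centred, and each lies in an interval of length $2b/\gamma$. The rows of $H$ have norm at most $\sqrt\chi$, because $H^2\preceq H$. Also $\|\Theta\mu\|\le B$ and $\Theta_{ii}\le1$. Gaussian tail bounds and Hoeffding's inequality show that, with probability $1-O(1/k)$,
$$\|\Theta x\|_\infty\le\lambda,\qquad\|Hn'\|_\infty\le\lambda b\sqrt\chi/\gamma,\qquad|\langle\Theta\mu,n'\rangle|\le Bb\sqrt k/\gamma.$$

This event does not depend on the attack. On it, Lemma B.2 gives $\|\delta\|_1\le10k\lambda$ and $\|H\delta\|^2\le49\chi k\lambda^2$ for every attack. By Taylor's theorem and (6), setting $D=0$ in (7) changes its value by at most
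$$\frac{Bb\sqrt k}\gamma+\frac{10kb\lambda^2\sqrt\chi}\gamma+\frac b{\gamma^2}\big(B^2+49\chi k\lambda^2\big)=O_B\Big(\frac{\sqrt\zeta}\gamma+\frac\zeta{\gamma^2}\Big)=O_B(\zeta^{1/3}).$$

With $D=0$, expression (7) equals $y\langle\omega,\mu\rangle+W$, where
$$W=\langle\omega,x-y\mu-\xi\rangle+\sum_i\psi_i(\xi_i).$$
Lemma B.1 and (6) give
$$\langle\omega,\mu\rangle=\rho(V+2bk_-)\ge V+2kb-O_B(\zeta^{1/3}).$$

The cross-covariance of $x-y\mu$ and $\xi$ is $\Sigma\Theta=I$. So $x-y\mu-\xi$ is independent of $\xi$ and has covariance $FF^T$. Hence $W$ is independent of $y$ and is a sum of independent centred terms, with variance
$$\sigma_W^2=\|F^T\omega\|^2+\sum_i\mathbb E\psi_i(g)^2.$$
Jensen's inequality gives $\sigma_W\le1$. For a lower bound, note that
$$\mathbb E\psi_i(g)^2\ge\omega_i^2,\qquad|w_i|=|a_i|\Pr[|a_ig|\le\beta]\ge\tfrac23\min(|a_i|,\beta).$$
Since $\mathbb E\,\mathrm{clip}_\beta(a_ig)^2\le\min(a_i^2,\beta^2)$, we obtain $\sigma_W\ge2\rho/3\ge1/2$.

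On the event above, an attack can succeed only if $yW\le-V+O_B(\zeta^{1/3})$. By Berry–Esseen, this has probability at most $\Phi(-V)+O_B(\zeta^{1/3})$. ∎

### B.2 Proof of Theorem 2

We use the notation of Appendix A and begin with two known facts.

**Lemma B.4** (Dvir et al., 2013). *Let a non-zero polynomial have degree at most $\Delta$. At a point whose coordinates are independent and uniform on a set of size $q$, its expected order of vanishing is at most $\Delta/q$.*

**Lemma B.5** (Rónyai et al., 2001). *A list of $j$ polynomials of degree at most $\Delta$ in $M$ variables has at most $\binom{j\Delta+M}{M}$ zero-patterns.*

**Lemma B.6.** *Draw $m=C(M\log M+n)$ independent uniform matrices from $\{1,\dots,4t\}^{t\times N}$, where $C$ is a large absolute constant. With probability at least $1-2^{-n}$, every wide $L$ has $\operatorname{rank}P_L(A)\ge2^{t-1}$ for at least $m/4$ of them.*

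*Proof.* Fix a wide $L$. Some $2^t\times2^t$ submatrix of $P_L(A)$ has a determinant that is a non-zero polynomial in $A$, of degree at most $t2^t$. If this submatrix has corank $j$ at a point, constant row operations make $j$ of its rows vanish there. The determinant then vanishes there to order at least $j$. By Lemma B.4, the expected corank is at most $2^{t-2}$. By Markov's inequality, the set
$$\mathcal X_L=\{A:\operatorname{rank}P_L(A)\ge2^{t-1}\}$$
has probability at least $1/2$.

For fixed $A$, membership in $\mathcal X_L$ means that the sum of the squared minors of order $2^{t-1}$ is non-zero. This sum is a polynomial of degree at most $2^t$ in $L\in\mathbb R^M$. If the sets $\mathcal X_L$ shatter $j$ points, Lemma B.5 gives $2^j\le(j2^t+1)^M$, so $j=O(M\log M)$. By the Vapnik–Chervonenkis theorem, the sample estimates the probabilities of all the sets $\mathcal X_L$ to within $1/4$, except with probability $2^{-n}$. ∎

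Call a subset of a Boolean cube *$t$-thin* if it omits at least one pattern on every set of $t$ coordinates.

**Lemma B.7.** *If $L$ is admissible and not wide, there are a $t$-thin set $Y\subseteq Z$ and real weights $\nu_z$ such that $L(p)=\sum_{z\in Y}\nu_zp(z)$ for all $p\in\mathcal P_{2t}$.*

*Proof.* Let $T$ be a set of $t$ coordinates, and let $A$ select them. The rows of $P_L(A)$ are dependent. So some non-zero function $f$ of $z_T$ satisfies $L(fp)=0$ for all $p\in\mathcal P_{4t}$. Let $\iota_T$ be the indicator of a pattern on $T$ at which $f\ne0$. Then $f\iota_T$ is a non-zero multiple of $\iota_T$, and therefore
$$L(\iota_Tp)=0\qquad\text{for all }p\in\mathcal P_{3t}.\tag{8}$$

The leading term of $\iota_T$ is $\pm\prod_{i\in T}z_i$. Any monomial of degree at least $t$ can thus be lowered in degree by subtracting a multiple of some $\iota_T$. Repeating this turns any $p$ into some $\bar p\in\mathcal P_{t-1}$, where $p-\bar p$ is a sum of terms $\iota_Tq$ with $\deg q\le\deg p-t$. By (8),
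$$L(fp)=L(f\bar p)\qquad\text{for all }f,p\in\mathcal P_{2t}.\tag{9}$$

Let $\mathcal N=\{f\in\mathcal P_{2t}:L(fp)=0\text{ for all }p\in\mathcal P_{2t}\}$ and $\mathcal E=\mathcal P_{2t}/\mathcal N$. Equation (9) has two consequences. Every class in $\mathcal E$ has a representative in $\mathcal P_{t-1}$, and membership in $\mathcal N$ need only be tested against $\mathcal P_{t-1}$. In particular, $f\in\mathcal N\cap\mathcal P_{2t-1}$ implies $z_if\in\mathcal N$. Hence
$$X_i[f]=[z_if]\qquad(f\in\mathcal P_{2t-1})$$
defines linear operators on $\mathcal E$.

Applying these operators to representatives in $\mathcal P_{t-1}$ shows that they commute and that $X_i^2=X_i$. In the same way, admissibility gives $q(X)=0$ for every gate polynomial $q$, and (8) gives $\iota_T(X)=0$ for every $T$.

Commuting idempotents are simultaneously diagonalizable. Let $Y\subseteq\{0,1\}^N$ be the set of joint eigenvalues, with spectral projections $\Pi_z$. All gate polynomials and all $\iota_T$ vanish on $Y$, so $Y\subseteq Z$ and $Y$ is $t$-thin. Finally, $L$ vanishes on $\mathcal N$, and $[p]=p(X)[1]$ for $p\in\mathcal P_{2t}$. Thus $L(p)=\sum_{z\in Y}p(z)L(\Pi_z[1])$. ∎

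**Lemma B.8.** *Let $k_1=2^{t-5}k_0$. If $Qe=0$ and $\|e\|_0\le2k_1$, then $\langle h,e\rangle=0$. Moreover, there is $\Gamma\le2^{\mathrm{poly}(d_0)}$ such that $|\langle h,e\rangle|\le\Gamma\|Qe\|$ for all $2k_1$-sparse $e$.*

*Proof.* Since $Qe=0$, we have $e\in\mathcal W$ and $\pi(e)=0$. By (4), the rank of $P_{L_y}(A)$ is at most the number of $w$ with $U_{y,A,w}\ne0$. If $L_y$ were wide, Lemma B.6 would give at least $2^{t-3}m$ non-zero blocks. Then $\|e\|_0>2^{t-3}mM=2k_1$, a contradiction.

So Lemma B.7 applies to $L_+$ and $L_-$ and yields sets $Y_+$ and $Y_-$. The sets $c_+(Y_+)$ and $c_-(Y_-)$ are $t$-thin, and they are disjoint by (3). Their union is $2t$-thin: split any $2t$ coordinates into halves, and place a pattern omitted by the first set on one half and a pattern omitted by the second set on the other.

By the degree reduction in the previous proof, every function on this union agrees with a polynomial of degree below $2t$. Choose such a polynomial $p$ equal to $1$ on $c_+(Y_+)$ and to $-1$ on $c_-(Y_-)$. Then
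$$0=\pi(e)(p)=L_+(1)-L_-(1)=\langle h,e\rangle.$$

It follows that for each set $S$ of at most $2k_1$ coordinates, $h_S$ lies in the row space of the column submatrix $Q_S$. By Cramer's rule, the coefficients can be chosen with norm at most $2^{\mathrm{poly}(d_0)}$. This proves the second claim. ∎

We now prove the theorem. Let $s\ge1$ and $d\ge sd_0$ be integers. The parameters chosen at the end ensure that circuits of size $\mathrm{poly}(d)$ predict $y$ from $c_y(z)$ with advantage only $d^{-\omega(1)}$.

**The model.** The vector $h$ is not in the row space of $Q$. Otherwise, by (5), linear algebra would recover $y$ from $c_y(z)$ in time $\mathrm{poly}(d_0)$. We can therefore compute $\mu_0$ with $Q\mu_0=0$ and $\langle h,\mu_0\rangle=1$. For a sufficiently large $K=2^{\mathrm{poly}(d)}$, set
$$\Theta_0=B^2hh^T+K^2Q^TQ+K^{-2}I,\qquad x_0\sim N(y\mu_0,\Theta_0^{-1}).$$
Let $J\in\{0,1\}^{d\times d_0}$ repeat each coordinate $s$ times and pad with zeros. The input is
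$$x=KJx_0+\xi,$$
with independent $\xi\sim N(0,I)$. Thus $\mu=KJ\mu_0$ and $\Sigma=I+K^2J\Theta_0^{-1}J^T$.

The loadings span the range of $J$, so $\ell\le1/s$. Since $x$ is a randomized function of $x_0$, its Bayes error is no smaller than that of $x_0$. Hence
$$\|\mu\|_\Theta^2\le\|\mu_0\|_{\Theta_0}^2=B^2+\|\mu_0\|^2/K^2=B^2+o(1).\tag{10}$$

**A robust classifier exists.** Suppose at most $2^{t-6}sk_0$ coordinates are changed. Take the median of each group of $s$ copies and divide by $K$. At most $k_1$ groups contain $s/2$ or more changes. In every other group, the median lies between two unchanged values. The result is therefore
$$\bar x=x_0+\epsilon+e,\qquad\|\epsilon\|\le\|\xi\|/K,\qquad\|e\|_0\le k_1.$$

By exhaustive search over supports, find a $k_1$-sparse $\hat e$ minimizing $\|Q(\bar x-\hat e)\|$. Return the sign of $\langle h,\bar x-\hat e\rangle$. Minimality gives $\|Q(e-\hat e)\|\le2\|Q(x_0+\epsilon)\|$. By Lemma B.8, under every attack the score differs from $\langle h,x_0\rangle$ by at most
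$$2\Gamma\|Qx_0\|+(2\Gamma\|Q\|+\|h\|)\|\xi\|/K.\tag{11}$$

Since $Q\mu_0=0$ and $K^2Q^TQ\preceq\Theta_0$, we have $\mathbb E\|Qx_0\|^2\le d_0/K^2$. For large $K$, the quantity (11) has mean at most $4^{-d}$, so it exceeds $2^{-d}$ with probability at most $2^{-d}$.

Since $B^2hh^T\preceq\Theta_0$, the Gaussian $y\langle h,x_0\rangle$ has mean $1$ and variance at most $B^{-2}$. The robust error is therefore at most $\Phi(-B)+O(2^{-d})$. Together with (10), this shows that $\|\mu\|_\Theta\to B$ and that the optimal error tends to $\Phi(-B)$ at every budget up to $2^{t-6}sk_0$.

**Efficient classifiers fail.** The attacker draws a uniform seed, computes its transcript $z$, and adds $-KJe_y(z)$ to $x$. This changes at most $sk_0$ coordinates. In effect it replaces $x_0$ by a sample from
$$N(-e^\circ,\Theta_0^{-1}),\qquad e^\circ=e_y(z)-y\mu_0.$$
By (5), $\langle h,e^\circ\rangle=0$, and $Qe^\circ$ can be computed from the commitment $c_y(z)$ alone.

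Let $e'$ be the orthogonal projection of $e^\circ$ onto the span of $h$ and the rows of $Q$. It is the least-norm solution of $Qe'=Qe^\circ$, $\langle h,e'\rangle=0$. So it too can be computed from the commitment in polynomial time. Both $Q$ and $h^T$ annihilate $e^\circ-e'$, and therefore
$$\|e^\circ-e'\|_{\Theta_0}=\|e^\circ-e'\|/K\le\|e^\circ\|/K\le2^{-d}.$$
Thus $N(-e^\circ,\Theta_0^{-1})$ and $N(-e',\Theta_0^{-1})$ are within total variation distance $2^{-d}$.

Given only $c_y(z)$, we can consequently simulate the digits of the attacked input that a classifier reads, in time $\mathrm{poly}(d)$ and up to total variation $O(2^{-d})$. An efficient classifier with accuracy $\frac12+\varepsilon$ would predict $y$ from $c_y(z)$ with advantage $\varepsilon-O(2^{-d})$. Hence $\varepsilon\le d^{-\omega(1)}$.

**Parameters.** In case (i), take a constant $t\ge7$ with $2^{t-6}\ge\Lambda$, and set $s=1$, $k=k_0$, $d=d_0$. Then $d$ and $n$ are polynomially related, so (A) suffices.

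In case (ii), take $t=\lfloor n^{c/2}\rfloor$, $s=1$, $k=k_0$ and $d=d_0$. Then $\log d=O(t\log n)=o(n^c)$, so (A+) suffices. Since $d\ge2^t$, we have $\log n=O(\log\log d)$. Thus $\Lambda=2^{t-6}=d^{\Omega(1/\log\log d)}$.

In case (iii), take a constant $t\ge7$ with $2^{t-7}\ge\Lambda$, and let $n=\lceil(\log d)^{2/c}\rceil$. Then $2^{n^c}=d^{\omega(1)}$, so (A+) suffices. Choose $C$ with $2d_0\le\log^Cd$, and put $s=\lfloor k/k_0\rfloor$. Since $k_0\le d_0$, the assumed range of $k$ gives $s\ge1$, $sd_0\le d$ and $sk_0\le k\le2sk_0$. Hence $\Lambda k\le2^{t-6}sk_0$ and $k\ell\le2k_0\le\log^Cd$. ∎
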